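# Nearly Quadratic Storage Is Needed to Outperform an Elementary Algorithm for Conic Linear Systems with an Approximate Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a conic linear system
$$(\mathrm{FP}_d)\qquad Ax=b,\quad x\in C_X,$$
with $m$ equations and Renegar condition number at most $\kappa$, measured in a norm that is linear on $C_X$. Suppose that $A$ is accessible only through an oracle that approximately minimizes linear functions over the image of a section of the cone, and whose answers may depend on the iteration number. An elementary algorithm of von Neumann type decides feasibility with $O(\kappa^2)$ oracle calls and $O(m\ln\kappa)$ bits of storage. A cutting-plane algorithm needs only $O(m\ln\kappa)$ calls, but stores $O(m^2\ln^2\kappa)$ bits.

We prove that the exponent 2 cannot be lowered until the storage is nearly quadratic. Fix $\eta\in(0,1)$, let $\kappa$ be large, and suppose that $\Lambda=(\ln\kappa)^{3+8/\eta}$ is at most $m$. If the oracle may miss the optimal value by a factor $\Lambda$, then every randomized algorithm that stores at most $m^2/\Lambda$ bits needs $\kappa^{2-\eta}$ calls. If $\kappa$ is polynomial in $m$, the storage is at most $m^{2-\delta}$ and the factor is $m^\delta$, then $\Omega(\kappa^2)$ calls are needed, so the elementary algorithm is optimal up to a constant. The same bounds hold for finding a point in a convex body with an iteration-dependent separation oracle. For that problem, the best previous exponent for randomized algorithms vanished at storage $m^{5/4}$. The results do not cover exact oracles.

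## 1. Introduction

This paper concerns the storage needed to resolve the system
$$(\mathrm{FP}_d)\qquad Ax=b,\quad x\in C_X, \tag{1}$$
where $A$ maps a finite-dimensional normed space $X$ into Euclidean $\mathbb R^m$, $C_X$ is a closed convex cone, and $d=(A,b)$ is the data.

Epelman and Freund [10] resolved (1) by a generalization of von Neumann's algorithm, in a number of iterations essentially quadratic in the condition number $\mathcal C(d)$. Each iteration minimizes a linear function over a section of the cone and updates a few vectors. Interior-point and ellipsoid algorithms depend only logarithmically on $\mathcal C(d)$. Epelman and Freund suggested that the sophistication of those algorithms accounts for the difference. Later rescaling algorithms [2,8,16] also achieve logarithmic dependence, and they too maintain a matrix.

We measure sophistication by storage and prove a sharp form of this suggestion for approximate oracles. Let $N(m,\kappa,\alpha,S)$ be the number of oracle calls that a randomized algorithm with $S$ bits of storage needs in order to decide feasibility when $\mathcal C(d)\le\kappa$. Here the oracle is the only access to $A$. It may miss the optimal value by a factor $\alpha$, and its answer may depend on the iteration number. The norm of $X$ is assumed linear on the cone. Precise definitions are in Section 2.

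Standard arguments give, for an absolute constant $c$ and every $\alpha$,
$$N=O(\kappa^2)\quad\text{if } S\ge c\,m\ln\kappa,\qquad\qquad N=O(m\ln\kappa)\quad\text{if } S\ge c\,m^2\ln^2\kappa. \tag{2}$$
One might expect limited-memory algorithms to interpolate between these bounds, with an exponent that falls as the storage grows. We show in Section 6 that they cannot. For $\eta\in(0,1)$, $\kappa\ge\kappa_0(\eta)$ and $\Lambda=(\ln\kappa)^{3+8/\eta}$,
$$N\ge\kappa^{2-\eta}\qquad\text{whenever}\quad m\ge\Lambda,\quad\alpha\ge\Lambda,\quad S\le m^2/\Lambda. \tag{3}$$
The passage from the first bound in (2) to the second thus occurs within a factor $\mathrm{polylog}(\kappa)$ of $S=m^2$. For polynomial condition numbers we determine $N$ up to a constant. For fixed $a>0$ and $\delta\in(0,1)$, and large $\kappa$,
$$N=\Theta(\kappa^2)\qquad\text{whenever}\quad\kappa\le m^a,\quad\alpha\ge m^\delta,\quad c\,m\ln\kappa\le S\le m^{2-\delta}. \tag{4}$$
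The lower bounds already hold when $C_X$ is a nonnegative orthant.

We now compare these bounds with earlier work. Woodworth and Srebro [19] asked how oracle complexity depends on storage. For convex minimization with exact subgradients, lower bounds polynomial in the dimension are proved in [14,4,7,15]. They concern a stronger oracle and are not implied by our results.

The closest result is due to Blanchard [3], who studies finding a point in a convex set that contains a ball of radius $1/\kappa$, given an iteration-dependent separation oracle. For storage $m^{1+\theta}$ and $\ln\kappa=m^{o(1)}$, he obtains the following exponents of $\kappa$, up to factors polynomial in $m$. The last column is Corollary 15 below.

| Algorithms | Exponent in [3] | Exponent here, for every fixed $\theta<1$ |
|---|---|---|
| deterministic | $2\frac{1-\theta}{1+1.01\theta}-o(1)$ | $2-o(1)$ |
| randomized | $2(1-4\theta)-o(1)$ | $2-o(1)$ |

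Much larger condition numbers, a regime that we do not settle, are treated in [5,20].

From [3] we take the idea of a hierarchy of random constraints that the oracle tests with periodically renewed probes. The observation that a small memory cannot supply many independent vectors nearly orthogonal to a random matrix is due to Marsden, Sharan, Sidford and Valiant [14]. Collecting such vectors from repeated runs of an algorithm is related to the encoding argument of Chen and Peng [7].

The new step is Lemma 11, which combines these ideas with a subspace embedding [18]. It does not count the informative queries in one run. It shows instead that any query which defeats a probe must be far from every subspace of low dimension fixed in advance, and then replays the algorithm against independent probes. Each of the $L$ levels of the hierarchy then multiplies the running time by a parameter $R$ and the condition number by only $O(\sqrt{RL})$. This ratio produces the exponent 2, and it does not deteriorate with the storage as long as $S$ is below a constant times $m^2/(RL^2)$.

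The paper is organized as follows. Section 2 defines the model, and Section 3 verifies (2). Section 4 constructs the hard systems and their oracle. Section 5 analyzes the queries of an algorithm with bounded storage. Section 6 contains the main result, Theorem 13, and its consequences. Section 7 discusses the limits of the result.

It remains to recall the condition number [17]. Write $|\cdot|$ for the Euclidean norm, and let $\|d\|=\max\{\|A\|,|b|\}$, where $\|A\|$ is the operator norm. The distance to ill-posedness $\rho(d)$ is the infimum of $\|\Delta d\|$ over the perturbations that change the feasibility status of (1). The condition number is $\mathcal C(d)=\|d\|/\rho(d)$.

## 2. Preliminaries, Assumptions, and Further Notation

**Assumption 1.** The cone $C_X$ is closed, convex and pointed, with nonempty interior. There is a functional $\bar f$ of norm one with $\bar f^\top x=\|x\|$ for all $x\in C_X$. The data are scaled so that $\|d\|\le1$.

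The condition on the norm holds for the orthant with the $\ell_1$ norm and for the semidefinite cone with the trace norm. For $\kappa\ge2$, let $\mathcal P(m,\kappa)$ be the class of systems with $m$ equations that satisfy Assumption 1 and have $\rho(d)\ge1/\kappa$. Its members have $\mathcal C(d)\le\kappa$.

A point $p=(\theta,x)$ is *admissible* if $\theta\ge0$, $x\in C_X$ and $\theta+\bar f^\top x=1$. Its *image* is $Ax-\theta b$. The images form a compact convex subset $\mathcal H_d$ of the unit ball. Put
$$\varphi_d(s)=\min\{s^\top h:h\in\mathcal H_d\}.$$
Evaluating $\varphi_d$ is the conic section optimization problem of [10] for the matrix $[-b\ \ A]$. The following facts are known [17,11,10]; we include the short proof.

**Proposition 1.** *Let $r>0$.*

1. *If $\varphi_d(s)\ge r$ for some unit vector $s$, then (1) is infeasible and $\rho(d)\ge r$.*
2. *If $\varphi_d(s)\le-r$ for all unit vectors $s$, then (1) is feasible and $\rho(d)\ge r$.*
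3. *If (1) is infeasible, then $|h|\ge\rho(d)$ for all $h\in\mathcal H_d$.*

**Proof:** A perturbation $\Delta d$ changes $\varphi_d$ on the unit sphere by at most $\|\Delta d\|$. A solution $x$ of (1) gives the admissible point $(1,x)/(1+\|x\|)$ with image zero, so $\varphi_d\le0$. This proves the first claim.

If $\varphi_d<0$ on the sphere, then $0\in\operatorname{int}\mathcal H_d$. Hence $b=Ax-\theta b$ for some $x\in C_X$ and $\theta\ge0$, and $x/(1+\theta)$ solves (1). This proves the second claim.

For the third, let $h$ be the image of $(\theta,x)$, and put $A'=A-h\bar f^\top$ and $b'=b+h$. Then $A'x=\theta b'$. If $\theta>0$, the perturbed system is feasible. If $\theta=0$, then $x/\tau$ solves the system with data $(A'+\tau b'\bar f^\top,b')$ for every $\tau>0$. In both cases $\rho(d)\le|h|$. ∎

**Definition 2.** Let $\alpha\ge1$. An *$(\alpha,\kappa)$-oracle* for $d$ is a sequence of maps $O_1,O_2,\dots$. Each assigns to a unit vector $s$ an admissible point $p$, together with its image $h$, such that
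$$\begin{aligned}s^\top h&=\varphi_d(s)&&\text{if }\varphi_d(s)\ge-1/\kappa,\\ s^\top h&\le\min\{\varphi_d(s)/\alpha,\ -1/\kappa\}&&\text{otherwise.}\end{aligned}\tag{5}$$

The case $\alpha=1$ is the exact oracle. For every $\alpha$ the answer has the correct sign, and for a feasible system it gives a cut of depth at least $1/\kappa$. These are the kinds of guarantee on which the convergence analysis of von Neumann's algorithm rests [10, Lemma 11 and Proposition 12]. Oracles that may stop early in this manner are used in [6].

**Definition 3.** An *algorithm with $S$ bits and $T$ calls* has a random seed $\xi$ and a state $\mu_t\in\{0,1\}^S$, with $\mu_0$ fixed. At iteration $t=1,\dots,T$ it computes a unit vector $s_t$ from $(\mu_{t-1},\xi)$ and receives $O_t(s_t)$. It then computes $\mu_t$ from $(\mu_{t-1},\xi)$ and this answer. Its verdict is a function of $(\mu_T,\xi)$. All these maps are arbitrary measurable functions, which may depend on $t,m,\kappa,\alpha,C_X$ and $b$.

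Only the information carried between calls is charged, as in [19,14,3]. The seed is free, and early termination can be simulated with two extra bits.

We let $N(m,\kappa,\alpha,S)$ be the least $T$ for which such an algorithm decides feasibility with probability at least $2/3$, for every system in $\mathcal P(m,\kappa)$ and every $(\alpha,\kappa)$-oracle for it.

We use two standard Gaussian estimates.

**Proposition 4.**

1. *Let $n_1\ge n_2$, and consider an $n_1\times n_2$ matrix of independent standard Gaussians. For $u\ge0$, its largest singular value is at most $\sqrt{n_1}+\sqrt{n_2}+u$, and its smallest is at least $\sqrt{n_1}-\sqrt{n_2}-u$. Each bound fails with probability at most $e^{-u^2/2}$.*
2. *Let $\nu$ be even. If $z\in\mathbb R^{\nu/2}$ is Gaussian with any mean and covariance $(\tau^2/\nu)I$, where $\tau>0$, then $\Pr(|z|\le\tau/4)\le e^{-\nu/4}$.*

The first is [9, Theorem II.13]. For the second, Anderson's inequality [1] reduces the claim to mean zero, and the Chernoff bound gives $\Pr(\chi^2_{\nu/2}\le\nu/16)\le(e/8)^{\nu/4}\le e^{-\nu/4}$.

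## 3. Two Algorithms with Bounded Storage

The bounds (2) are not new in substance. We check them because the model involves rounding and an approximate oracle. The first algorithm is von Neumann's with step size $1/t$, written in terms of $t$ times the residual.

**Algorithm RVN** (Rounded von Neumann)

- *Data:* $\kappa$ and an oracle.
- *Initialization:* $v_0=0$.
- *Iteration $t$, $1\le t\le\lceil5\kappa^2\rceil$:*
  - **Step 1.** Call the oracle at $s_t=v_{t-1}/|v_{t-1}|$, or at any unit vector if $v_{t-1}=0$. Let $h_t$ be the image returned.
  - **Step 2.** If $s_t^\top h_t>0$, stop and report "infeasible."
  - **Step 3.** Round $v_{t-1}+h_t$ to the nearest point $v_t$ of $(2\kappa\sqrt m)^{-1}\mathbb Z^m$.
- After the last iteration, report "feasible."

**Lemma 5.** *For every $\alpha$, algorithm RVN is correct on $\mathcal P(m,\kappa)$ and uses $O(m\ln\kappa)$ bits.*

**Proof:** If it stops in Step 2, then $\varphi_d(s_t)>0$ by (5), so the system is infeasible.

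Otherwise $|v_{t-1}+h_t|^2\le|v_{t-1}|^2+1$ at every iteration. Each rounding error is at most $1/(4\kappa)$, so induction gives $|v_t|\le\sqrt t+t/(4\kappa)$. The average of $h_1,\dots,h_t$ lies in $\mathcal H_d$ and has norm at most $1/\sqrt t+1/(2\kappa)$. At the last iteration this is less than $1/\kappa$, and Proposition 1 shows that the system is feasible.

The iterates lie in a ball of radius $O(\kappa)$, which by volume contains $\kappa^{O(m)}$ lattice points. ∎

**Lemma 6.** *For every $\alpha$, feasibility on $\mathcal P(m,\kappa)$ can be decided with $O(m\ln\kappa)$ calls and $O(m^2\ln^2\kappa)$ bits.*

**Proof:** Use the center-of-gravity method, starting from the unit ball, as in [19]. Query the direction of the current centroid $\bar y$ (any direction if $\bar y=0$), and report "infeasible" if the answer has positive value. Otherwise $\bar y^\top h\le0$. Store an $O(m\ln\kappa)$-bit vector $\hat h$ within $1/(16\kappa)$ of $h$, and retain the halfspace $\hat h^\top(y-\bar y)\ge0$. The centroids can be recomputed from the stored vectors.

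If the system is infeasible, some unit vector $s^*$ has $\varphi_d(s^*)\ge1/\kappa$. Every $y$ within $1/(4\kappa)$ of $s^*/2$ then satisfies $\hat h^\top(y-\bar y)\ge1/(8\kappa)$, so this ball survives every cut. Each cut multiplies the volume by at most $1-1/e$ [12]. We may therefore report "feasible" after $\lceil3m\ln(4\kappa)\rceil$ cuts, or as soon as $\hat h=0$. ∎

## 4. A Layered Family of Conic Linear Systems

Fix integers $R\ge2$ and $L\ge1$, put $T=R^L$, and suppose that
$$m\ge256\,RL\ln(100T).\tag{6}$$
Define the integers
$$q=16\left\lfloor\frac m{64RL}\right\rfloor,\qquad\nu=2Rq,\qquad k=q/16.$$
Then $m/(8RL)\le q\le m/(4RL)$, and hence
$$2L\nu\le m\le4L\nu,\qquad\nu\ge4q,\qquad e^{q/32}\ge100T.\tag{7}$$
Define also
$$\sigma=3\sqrt R,\qquad\Gamma=4\sqrt L,\qquad\lambda=20\sigma\Gamma=240\sqrt{RL},$$
$$w_j=\frac{\lambda^{1-j}}{2\Gamma}\quad(1\le j\le L),\qquad\varepsilon=\frac{w_L}{80\sigma},\qquad\kappa_*=\frac2\varepsilon=16\lambda^L.$$

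### 4.1. The systems

For each *level* $j=1,\dots,L$, let $G_j$ be a $\nu\times m$ matrix with independent $N(0,1/\nu)$ entries.

Divide the iterations $1,\dots,T$ into consecutive intervals of length $R^{j-1}$, called the *epochs* of level $j$. For $j\ge2$, an epoch of level $j$ consists of $R$ epochs of level $j-1$. The whole run consists of $R$ epochs of level $L$. There are at most $2T$ epochs in all, and at most $T$ of them have level above one.

For each epoch $I$ of level $j$, let the *sketch* $\Xi_{j,I}$ be a $q\times\nu$ matrix with independent $N(0,1/q)$ entries, and put
$$B_{j,I}=\Xi_{j,I}G_j.$$
The matrices $G_j$, the sketches and the seed of the algorithm are mutually independent.

Fix a unit vector $e\in\mathbb R^m$. For each dimension $n$, fix a finite set $\mathcal N_n$ of unit vectors whose convex hull contains the ball of radius $1/2$.

For $\omega\in\{0,1\}$ we define data $d_\omega$ over a nonnegative orthant with the $\ell_1$ norm. The right-hand side is $b=-\varepsilon e$, and the columns of $A$ are
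$$\varepsilon e+\frac{w_j}\sigma B_{j,I}^\top z\qquad(\text{all }j,\ I\text{ and }z\in\mathcal N_q),\tag{8}$$
$$\varepsilon e+4\omega\varepsilon y\qquad(y\in\mathcal N_m).\tag{9}$$
The columns are indexed by $(j,I,z)$ and by $y$. The cone and the right-hand side depend neither on $\omega$ nor on the random matrices.

Let $\Pi$ be the orthogonal projection onto $\bigcap_j\ker G_j$. Call the random matrices *regular* if all $\|G_j\|\le\Gamma$, all $\|\Xi_{j,I}\|\le\sigma$, and $|\Pi e|\ge1/2$. Put
$$F(s)=\max_jw_j|G_js|.$$

**Proposition 7.** *The matrices are regular with probability at least $0.99$. When they are regular, both systems belong to $\mathcal P(m,\kappa_*)$, the system $d_0$ is infeasible, and $d_1$ is feasible. Moreover, for every unit vector $s$ and both values of $\omega$,*
$$\varphi_{d_\omega}(s)\ge-\varepsilon-\max\{F(s),4\varepsilon\}.\tag{10}$$

**Proof:** By Proposition 4 and (7), $\|G_j\|\le2\sqrt L+2\le\Gamma$ except with probability $e^{-\nu/2}$. Likewise $\|\Xi_{j,I}\|\le\sqrt{2R}+2\le\sigma$ except with probability $e^{-q/2}$.

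The range of $\Pi$ is a uniformly random subspace of dimension $m-L\nu\ge m/2$. Thus $|\Pi e|^2$ has a beta distribution with mean at least $1/2$ and variance at most $1/(2m)$. Chebyshev's inequality gives $\Pr(|\Pi e|<1/2)\le8/m$. By (6) and (7), the total failure probability is at most $Le^{-\nu/2}+2Te^{-q/2}+8/m\le0.01$.

Now assume regularity. Every column has norm at most $\varepsilon+\max\{1/2,4\varepsilon\}\le1$, so $\|d_\omega\|\le1$.

For $d_0$, the vector $s^*=\Pi e/|\Pi e|$ has inner product $\varepsilon|\Pi e|\ge\varepsilon/2$ with $-b$ and with every column. For $d_1$, each unit vector has inner product at most $\varepsilon-2\varepsilon=-\varepsilon$ with some column (9). Proposition 1 gives the claims about feasibility and $\rho(d_\omega)$.

Finally, (10) follows from $|z^\top B_{j,I}s|\le\sigma|G_js|$. ∎

### 4.2. The oracle

Let $B_{j,t}$ denote $B_{j,I}$ for the epoch $I$ of level $j$ that contains $t$. The current sketches give the following estimate of $F(s)$:
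$$r_t(s)=\max_jw_j|B_{j,t}s|.$$
The next procedure selects a column using only the current matrices $B_{j,t}$. Ties are broken by fixed rules.

**Procedure SKETCH**

- *Data:* an iteration number $t\le T$ and a unit vector $s$.
  - **Step 1.** Choose a level $j$ that attains $r_t(s)$.
  - **Step 2.** Choose $z\in\mathcal N_q$ minimizing $z^\top B_{j,t}s$.
  - **Step 3.** Return the index and the value $h$ of the corresponding column (8).

The procedure does not depend on $\omega$. It gives a legitimate answer whenever the sketches do not badly underestimate $F$.

**Lemma 8.** *Let $\alpha\ge66\sqrt R$ and $\kappa\ge\kappa_*$. Suppose that the matrices are regular and that*
$$w_L/4\le F(s)\le5\,r_t(s).\tag{11}$$
*Then the answer of SKETCH satisfies $s^\top h\le-\varepsilon$, and it satisfies (5) for both $d_0$ and $d_1$.*

**Proof:** Step 2 gives $z^\top B_{j,t}s\le-|B_{j,t}s|/2$. Also $F(s)\ge w_L/4=20\sigma\varepsilon$. Therefore
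$$s^\top h\le\varepsilon-\frac{r_t(s)}{2\sigma}\le\varepsilon-\frac{F(s)}{10\sigma}\le-\frac{F(s)}{20\sigma}\le-\varepsilon<-\frac1\kappa.$$
By (10), $\varphi_{d_\omega}(s)\ge-1.1F(s)$. Since $\alpha\ge22\sigma$, it follows that $s^\top h\le\varphi_{d_\omega}(s)/\alpha$. ∎

Define $O_t^\omega(s)$ to be the answer of SKETCH if $t\le T$ and that answer satisfies (5) for $d_\omega$. Otherwise let it be an exact minimizer among the columns of $[-b\ \ A]$. This is an $(\alpha,\kappa)$-oracle for $d_\omega$, fixed before the algorithm starts.

## 5. The Queries of an Algorithm with Bounded Storage

Fix an algorithm with $T$ calls and $S$ bits, where
$$S\le\frac{m^2}{4096\,RL^2}.\tag{12}$$
Since $m\le8RLq$, this implies $S\le k\nu/8$.

In this section we study the *ideal run*, in which every query is answered by SKETCH, whether or not the answer satisfies (5). Our aim is to show that (11) holds at all its queries $s_1,\dots,s_T$ with high probability. To avoid division by zero, put
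$$D_t=\max\{r_t(s_t),\ w_L/25\}.$$

We begin by observing that $R$ sketches leave half of $G_j$ unseen.

**Lemma 9.** *Fix $R$ epochs of level $j$. Let $W'$ be a collection of random variables that is independent of $G_j$ and includes the sketches of these epochs. Let $W$ consist of $W'$ and the $R$ corresponding products $B_{j,I}$. Then there is a $(\nu/2)\times m$ matrix $Z$ with $|Zy|\le|G_jy|$ for all $y$, whose entries, conditionally on $W$, are independent $N(0,1/\nu)$ variables.*

**Proof:** The $R$ sketches have $Rq=\nu/2$ rows in total. As a function of them, choose a $(\nu/2)\times\nu$ matrix $U$ whose rows are orthonormal and orthogonal to all these rows. Put $Z=UG_j$. Given $W'$, the matrix $Z$ has the stated distribution. It is also jointly Gaussian with the products $B_{j,I}$ and uncorrelated with them, hence independent of them. ∎

Say that a sketch $\Xi$ *preserves* a subspace of $\mathbb R^\nu$ if $|\Xi u|\ge|u|/2$ for all $u$ in that subspace. Apply Proposition 4 with deviation $\sqrt q/4$. A fixed subspace of dimension at most $k=q/16$ is preserved except with probability
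$$\zeta=e^{-q/32}.\tag{13}$$

The first and last levels can be handled without the storage bound.

**Lemma 10.** *With probability at least $1-T\zeta-Te^{-\nu/4}$, every query of the ideal run satisfies*
$$w_1|G_1s_t|\le5D_t\qquad\text{and}\qquad|G_Ls_t|>1/4.$$

**Proof:** The level-one sketch used at iteration $t$ is independent of $G_1s_t$. Except with probability $\zeta$ it preserves the span of this vector, and then $w_1|G_1s_t|\le2r_t(s_t)\le5D_t$.

The whole ideal run is determined by the seed, the sketches, $G_1,\dots,G_{L-1}$, and the $R$ products $B_{L,I}$. Condition on these. Lemma 9 and Proposition 4, with $\tau=1$, give $\Pr(|G_Ls_t|\le1/4)\le e^{-\nu/4}$. A union bound over $t$ completes the proof. ∎

The next lemma carries the bound from each level to the next. It is the only place where storage matters.

**Lemma 11.** *Let $I$ be an epoch of level $j\ge2$. The probability that the matrices are regular and that some $t\in I$ satisfies*
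$$w_{j-1}|G_{j-1}s_t|\le5D_t<w_j|G_js_t|\tag{14}$$
*is at most $\zeta+Te^{-\nu/8}$.*

**Proof:** Write $G=G_{j-1}$. Let $W$ consist of:

- the seed and the matrices $G_i$ with $i\ne j-1$;
- all sketches other than $\Xi_{j,I}$;
- the $R$ products $B_{j-1,I'}$ with $I'\subset I$.

*Replaying the epoch.* Take any state $\mu\in\{0,1\}^S$ and any $q\times\nu$ matrix $\Xi$. Start the algorithm in state $\mu$ at the beginning of $I$, and run it through $I$ with $\Xi$ in place of $\Xi_{j,I}$. Everything that SKETCH reads during this replay is determined by $W$ and $\Xi$.

For $t\in I$, let $y_t(\mu,\Xi)$ be the vector $w_js_t/D_t$ computed in the replay. It is a function of $(\mu,\Xi,W)$ alone. By the definition of $D_t$,
$$|\Xi G_j\,y_t(\mu,\Xi)|\le1.\tag{15}$$
Call $\Xi$ *bad for $\mu$* if $\|\Xi\|\le\sigma$, $\|G_j\|\le\Gamma$, and some $y=y_t(\mu,\Xi)$ with $t\in I$ satisfies
$$|Gy|\le5/\lambda\qquad\text{and}\qquad|G_jy|>5.\tag{16}$$
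Let $\pi_\mu=\pi_\mu(W,G)$ be the probability that a fresh random sketch is bad for $\mu$.

Let $\mu^*$ be the actual state at the beginning of $I$. Since $w_{j-1}=\lambda w_j$, the event in the lemma implies that $\Xi_{j,I}$ is bad for $\mu^*$. This sketch is not used before $I$, so it is independent of $(\mu^*,W,G)$. The probability in question is therefore at most
$$\mathbb E\,\pi_{\mu^*}\le\mathbb E\max_\mu\pi_\mu.\tag{17}$$
We will show that, for each fixed $\mu$,
$$\mathbb E\,(\pi_\mu-\zeta)_+^k\le\big(Te^{-\nu/4}\big)^k.\tag{18}$$

*A bad sketch produces a new direction.* Let $V\subset\mathbb R^m$ be a subspace. Suppose that $\Xi$ is bad for $\mu$ and preserves $G_jV$, and let $y$ be the vector in (16). We claim that
$$\operatorname{dist}(y,V)>\frac1{\sigma\Gamma}=\frac{20}\lambda.\tag{19}$$
If not, write $y=v+u$ with $v\in V$ and $|u|\le1/(\sigma\Gamma)$. By (15),
$$|\Xi G_jv|\le1+\sigma\Gamma|u|\le2.$$
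Preservation gives $|G_jv|\le4$. Hence $|G_jy|\le4+\Gamma|u|\le5$, contrary to (16).

*Collecting $k$ directions.* Let $\Xi^1,\dots,\Xi^k$ be fresh independent sketches, and put $V_0=\{0\}$. Say that replay $i$ *succeeds* if some $y=y_t(\mu,\Xi^i)$ with $t\in I$ satisfies
$$|Gy|\le5/\lambda\qquad\text{and}\qquad\operatorname{dist}(y,V_{i-1})>20/\lambda.$$
In that case let $V_i$ be spanned by $V_{i-1}$ and the first such $y$. Otherwise let $V_i=V_{i-1}$.

Given $W$, $G$ and $\Xi^1,\dots,\Xi^{i-1}$, the subspace $G_jV_{i-1}$ is fixed and has dimension less than $k$. By (13), with conditional probability at least $\pi_\mu-\zeta$ the sketch $\Xi^i$ is bad for $\mu$ and preserves this subspace. By (19), replay $i$ then succeeds. Consequently
$$\Pr(\text{all $k$ replays succeed})\ge\mathbb E\,(\pi_\mu-\zeta)_+^k.\tag{20}$$

*The unseen half of $G$ makes this unlikely.* Suppose that all replays succeed. Then there are $t_1,\dots,t_k\in I$ such that the vectors $y^i=y_{t_i}(\mu,\Xi^i)$ satisfy, for every $i$,
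$$\tau_i:=\operatorname{dist}\big(y^i,\operatorname{span}\{y^1,\dots,y^{i-1}\}\big)>20/\lambda\qquad\text{and}\qquad|Gy^i|\le5/\lambda.\tag{21}$$
Fix one of the at most $T^k$ choices of $(t_1,\dots,t_k)$, and condition on $W,\Xi^1,\dots,\Xi^k$. This determines all the $y^i$ and $\tau_i$. We may assume that all $\tau_i>20/\lambda$, since otherwise (21) fails.

Let $Z$ be the matrix of Lemma 9 for level $j-1$. Given also $Zy^1,\dots,Zy^{i-1}$, the vector $Zy^i$ is Gaussian with covariance $(\tau_i^2/\nu)I$. The second inequality in (21) requires $|Zy^i|\le\tau_i/4$. By Proposition 4, this has conditional probability at most $e^{-\nu/4}$.

Thus (21) has probability at most $e^{-k\nu/4}$. Summing over the choices of $(t_1,\dots,t_k)$ and using (20) proves (18).

*Summing over states.* By Jensen's inequality, (18) and $S\le k\nu/8$,
$$\mathbb E\max_\mu(\pi_\mu-\zeta)_+\le\Big(\sum_\mu\mathbb E\,(\pi_\mu-\zeta)_+^k\Big)^{1/k}\le2^{S/k}\,Te^{-\nu/4}\le Te^{-\nu/8}.$$
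Together with (17), this proves the lemma. ∎

**Proposition 12.** *With probability at least $0.96$, the matrices are regular and all $T$ queries of the ideal run satisfy (11).*

**Proof:** Combine Proposition 7, Lemma 10, and Lemma 11 for each of the at most $T$ epochs of level above one. The total failure probability is at most
$$0.01+2T\zeta+Te^{-\nu/4}+T^2e^{-\nu/8}.$$
By (7), $T\zeta\le0.01$ and $e^{-\nu/8}\le(100T)^{-16}$. The total is therefore at most $0.04$.

Outside the failure events, induction on $j$ gives $w_j|G_js_t|\le5D_t$ for all $j$ and $t$. Hence
$$w_L/4<w_L|G_Ls_t|\le F(s_t)\le5D_t.$$
In particular $D_t>w_L/25$, so $D_t=r_t(s_t)$. This is (11). ∎

## 6. The Lower Bound for a General Conic Linear System

**Theorem 13.** *Let $R\ge2$ and $L\ge1$ be integers, and suppose that*
$$m\ge256\,RL\ln(100R^L),\qquad S\le\frac{m^2}{4096\,RL^2},$$
$$\alpha\ge66\sqrt R,\qquad\kappa\ge16\big(240\sqrt{RL}\big)^L.$$
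*Then*
$$N(m,\kappa,\alpha,S)>R^L.$$
*This remains true when $C_X$ is a nonnegative orthant with the $\ell_1$ norm and the oracle always returns a column of $[-b\ \ A]$.*

**Proof:** Suppose that an algorithm with $S$ bits and $T=R^L$ calls is correct with probability at least $2/3$. Draw the matrices of Section 4. Run the algorithm twice with the same seed, once on $d_0$ with $O^0$ and once on $d_1$ with $O^1$.

For every regular choice of the matrices, both systems lie in $\mathcal P(m,\kappa)$ and both oracles satisfy Definition 2. The probability that the matrices are regular and at least one run errs is therefore at most $2/3$.

Now consider the event of Proposition 12. By Lemma 8 and induction on $t$, both runs coincide with the ideal run, and so they give the same verdict. Since $d_0$ is infeasible and $d_1$ is feasible, one verdict is wrong. This event has probability at least $0.96$, a contradiction. ∎

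Three choices of $R$ and $L$ are of particular interest.

**Corollary 14.** *In each part, $\kappa$ is assumed sufficiently large in terms of the fixed parameters.*

1. *Fix $\eta\in(0,1)$ and put $\Lambda=(\ln\kappa)^{3+8/\eta}$. If $m\ge\Lambda$, $\alpha\ge\Lambda$ and $S\le m^2/\Lambda$, then $N\ge\kappa^{2-\eta}$.*
2. *Fix $a>0$ and $\delta\in(0,1)$. If $\kappa\le m^a$, $\alpha\ge m^\delta$ and $S\le m^{2-\delta}$, then $N\ge c(a,\delta)\,\kappa^2$ with $c(a,\delta)>0$.*
3. *If $m\ge(\ln\kappa)^2$, $\alpha\ge94$ and $S\le m^2/(\ln\kappa)^2$, then $N\ge\kappa^{1/\ln\ln\kappa}$.*

**Proof:** Write $\ell=\ln\kappa$.

For the first part, put $\beta=8/\eta$ and $R=\lceil\ell^\beta\rceil$. Let $L$ be the largest integer with $16(240\sqrt{RL})^L\le\kappa$. Then $1\le L\le\ell$ and $R^L\le\kappa^2$. Each of $256RL\ln(100R^L)$, $4096RL^2$ and $66\sqrt R$ is $O(\ell^{\beta+2})$, hence at most $\Lambda$. Thus Theorem 13 applies. Maximality of $L$ gives
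$$\kappa<16\big(240\sqrt{R(L+1)}\big)^{L+1}\le(\ell^2R)^{(L+1)/2}\le R^{(1+2/\beta)(L+1)/2}.$$
Hence $R^{L+1}>\kappa^{2-4/(\beta+2)}\ge\kappa^{2-\eta/2}$. Since $R\le\kappa^{\eta/2}$, the claim follows.

For the second part, take
$$L=\lceil4a/\delta\rceil,\qquad R=\left\lfloor\frac{(\kappa/16)^{2/L}}{240^2L}\right\rfloor.$$
Then $2\le R\le m^{\delta/2}$ and $R^L\ge c(a,\delta)\kappa^2$. The hypothesis of Theorem 13 on $\kappa$ holds by the choice of $R$. The other three hold because $L$ is fixed and $m\ge\kappa^{1/a}$ is large.

For the third part, take $R=2$ and $L=\lfloor1.5\,\ell/\ln\ell\rfloor$. Then $L=o(\ell)$ and
$$\ln\big(16(240\sqrt{2L})^L\big)=(0.75+o(1))\,\ell.$$
Theorem 13 applies, and $2^L\ge\kappa^{1/\ln\ell}$ because $1.5\ln2>1$. ∎

The first part is (3), and the second part together with Lemma 5 is (4). The third part shows that a constant approximation factor already forces a number of calls superpolynomial in $\ln\kappa$.

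We turn finally to the feasibility problem of [3]. An unknown convex subset $K$ of the unit ball of $\mathbb R^m$ contains a ball of known radius. A separation oracle, which may depend on the iteration number, answers a query in the unit ball either by confirming membership in $K$ or by returning a separating hyperplane. The algorithm must query a point of $K$ with probability at least $2/3$. Storage is counted as in Definition 3.

**Corollary 15.** *The lower bounds of Theorem 13 and Corollary 14, with the hypotheses on $\alpha$ omitted, hold for this problem when the known radius is $1/(2\kappa)$.*

**Proof:** Take $\alpha=66\sqrt R$, draw the matrices of Section 4, and put
$$K=\{y:\ |y|\le1,\ e^\top y\ge1/8,\ \varphi_{d_0}(y)\ge0\}.$$
When the matrices are regular, the vector $s^*$ from Proposition 7 satisfies $e^\top s^*\ge1/2$ and $\varphi_{d_0}(s^*)\ge1/\kappa$. Thus $K$ contains the ball of radius $1/(2\kappa)$ about $s^*/2$.

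Answer a query $y$ at iteration $t$ as follows. Call $O_t^0$ at $y/|y|$, or at $e$ if $y=0$, obtaining $h$. If $e^\top y<1/8$, return the hyperplane with normal $e$. Otherwise return the hyperplane with normal $h$ if $y^\top h<0$, and confirm membership if not. By (5), this is a correct separation oracle for $K$.

Composing an algorithm for the feasibility problem with this rule gives an algorithm of Definition 3 with the same storage. By Proposition 12 and Lemma 8, with probability at least $0.96$ none of its first $R^L$ queries lies in $K$. Hence for some regular choice of the matrices its success probability is below $2/3$. ∎

For storage $m^{1+\theta}$ with fixed $\theta<1$, and $\ln\kappa=m^{o(1)}$, the first part of Corollary 14 applies for every fixed $\eta$ once $\kappa$ and $m$ are large. This gives the exponent $2-o(1)$ stated in the introduction.

## 7. Discussion

**Size of the hard systems.** The systems of Section 4 have exponentially many columns, but this is inessential. Let $C_X$ be the product of the second-order cones $\{(t_j,u_j):|u_j|\le t_j\}$, where $u_0\in\mathbb R^m$ and $u_1,\dots,u_L\in\mathbb R^\nu$. Give $X$ the norm $\sum_j\max\{|t_j|,|u_j|\}$, keep $b=-\varepsilon e$, and put
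$$Ax=\varepsilon e\sum_{j=0}^Lt_j+4\omega\varepsilon u_0+\sum_{j=1}^Lw_jG_j^\top u_j.$$
For regular matrices, the column (8) is the image of the admissible point with $t_j=1$, $u_j=\Xi_{j,I}^\top z/\sigma$ and all other coordinates zero. This point is determined by the current sketch and $z$. Proposition 7 holds by the same argument, and Section 5 is unchanged. The lower bounds therefore also hold for second-order cone systems with at most $2m$ variables.

**Exact oracles.** The proof needs an oracle that is approximate and that changes with the iteration number. The changes follow a schedule fixed in advance and do not react to the algorithm. We prove nothing about the exact oracle, $\alpha=1$, which is the one assumed in [10]. Nor do we determine the optimal exponent for constant $\alpha$.

**Access to the data.** The theorem concerns algorithms that see $A$ only through the oracle, as in column generation and perceptron-type methods. It does not apply to algorithms that can reread the entries of $A$. With such access, linear equations can be solved in polynomial time and nearly linear working space [13].

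**The remaining window.** For the oracles covered by (3), the complexity is $\kappa^{2-\eta}$ or more at storage $m^2/(\ln\kappa)^{3+8/\eta}$, and $O(m\ln\kappa)$ at storage $O(m^2\ln^2\kappa)$. Its behavior between these two values is not determined here. The same is true when $\ln\kappa$ is a large power of $m$, where the recursive cutting-plane algorithms of [5] become competitive.
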